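# Polynomial minimax rates for conditional density estimation with covariate measurement error when the log density is entire in the covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the density of a bounded continuous response given a covariate vector observed with additive error. Under normal error, deconvoluting kernel estimators converge logarithmically. Suppose that the log conditional density, apart from its normalizing term, is $\beta$-Hölder in the response, $\beta\ge2$, and entire in the covariate with growth order $\rho\ge1$. Suppose also that the joint density obeys upper and lower bounds of order $\exp(-|x|^q)$ with $q>\rho$, where $q=\infty$ means bounded support. The covariate density is unknown and may be discontinuous. We prove that the minimax rate under normal error is $n^{-\alpha+o(1)}$ in every fixed dimension, where
$$1/\alpha=\max(2+1/\beta,\ 2+\kappa,\ 2\kappa),\qquad \kappa=(1-2/q)_+/(1/\rho-1/q).$$
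For $q\le2$ this is the error-free exponent. The estimator keeps a polynomial rate under every error law with an exponential moment, and that law may be unknown if one replicate is available. The corresponding problem with a binary response and normal error can admit no polynomial rate. When the log density is a polynomial of known degree in the covariate, a closed-form estimator attains the error-free rate using finitely many error moments.

**MSC:** Primary 62G07; secondary 62G20.

**Keywords:** Attenuation, errors in variables, minimax rate, moment matching, score matching.

## 1. Introduction

The conditional density $p(y|x)$ of a continuous response $Y$ shows how spread, skewness and modality change with a covariate $X\in\mathbb R^d$. Kernel estimators for error-free data were studied by Hyndman et al. (1996), among others. In many applications $X$ is not observed. The data are then independent copies $(W_l,Y_l)$, $l=1,\dots,n$, of $(W,Y)$, where
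$$W=X+U,\tag{1.1}$$
and $U$ has mean zero and is independent of $(X,Y)$.

Huang and Zhou (2020) proposed nonparametric estimators of $p(y|x)$ under (1.1). They deconvolve an estimator of the joint density and divide by a deconvolved estimator of the covariate density $f_X$. For normal $U$, their expansions give an error of order $1/\log n$. Their theory requires a smooth $f_X$ and a known error law, and they point to multivariate covariates and bandwidth choice as unresolved problems.

Logarithmic rates are unavoidable under normal error when only finitely many derivatives in $x$ are assumed (Carroll and Hall, 1988; Fan and Truong, 1993). Faster rates are known for supersmooth targets (Pensky and Vidakovic, 1999). For a ratio estimator, however, they require both $f_X$ and the numerator to be supersmooth (Comte and Taupin, 2007). Local polynomial deconvolution adapts to the design but remains logarithmic (Delaigle et al., 2009). For an unknown rough $f_X$, the fast rates we know of concern parametric regression models (Stefanski and Carroll, 1987; Butucea and Taupin, 2008).

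We take $Y\in[0,1]$ and place the smoothness assumption on the function $\eta$ in
$$p(y|x)=\frac{\exp\eta(x,y)}{\int_0^1\exp\eta(x,u)\,du},\qquad \eta(x,0)=0.\tag{1.2}$$
We assume that $\eta$ is entire in $x$ with finite growth order and Hölder in $y$. The design has to satisfy only tail bounds. The resulting class is infinite dimensional in both arguments. Its joint densities can be discontinuous in $x$, and $p(y|x)$ itself is generally not entire.

Our main result is the exact minimax exponent for this class under normal error. The exponent is positive, does not depend on $d$, and has three regimes. If the covariate tails are no lighter than normal, measurement error does not change it. The unimodal simulation models of Huang and Zhou (2020), restricted to a bounded response interval, belong to the class. With their normal covariate and normal error, these models can be estimated at rate $n^{-1/2+\epsilon}$ for every $\epsilon>0$.

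The construction joins two known ideas. Differentiating in $y$ removes the normalizing term in (1.2), as in score matching (Hyvärinen, 2005; Arbel and Gretton, 2018). Polynomials in $X$ have exact unbiased surrogates, as in corrected score methods (Stefanski, 1989; Nakamura, 1990; Cheng and Schneeweiss, 1998) and in the denoised method of moments (Wu and Yang, 2020). The new technical steps are a stability bound for the resulting system of differential equations as its dimension grows, and a lower bound that hides an attenuation of $\eta$ in the unknown design.

Section 2 constructs two estimators, and Section 3 states their properties and the lower bounds. Section 4 gives a data-driven choice of the bandwidths and the degree. Section 5 treats examples, and Section 6 discusses limitations. Proofs are in the appendices.

## 2. Proposed estimators

### 2.1. The rationale

For a vector, $|x|$ is the maximum norm. For a multi-index, $|j|$ is the degree. Take a scale $r\ge1$ and write $\xi=x/r$. By (1.2), the joint density satisfies
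$$\partial_y\,p(x,y)=p(x,y)\,\partial_y\eta(x,y).\tag{2.1}$$
Define
$$\mu_j(y)=\int\xi^jp(x,y)\,dx,\qquad \mu=(\mu_j)_{|j|\le k},\qquad M=(\mu_{i+j})_{|i|,|j|\le k}.$$
Suppose for the moment that $\eta(x,y)=\sum_{|j|\le k}\theta_j(y)\xi^j$. Multiplying (2.1) by $\xi^i$ and integrating over $x$ gives
$$\mu'(y)=M(y)\,\theta'(y),\qquad\theta(0)=0.\tag{2.2}$$
This system is linear in $\theta$ and involves the design only through moments. For $d=k=r=1$ it yields
$$\theta_1'(y)=\frac{(d/dy)\,E(W|Y=y)}{\operatorname{Var}(W|Y=y)-\operatorname{Var}(U)}.$$

Let $B_j$ be the unique polynomial with $EB_j(x+U)=\xi^j$ for all $x$. It depends only on the moments of $U$ of order at most $|j|$. If $\Phi_U(t)=E\exp(t^\top U)$ exists near zero, then
$$\sum_jB_j(w)\,t^j/j!=\exp(t^\top w/r)/\Phi_U(t/r).\tag{2.3}$$
The signed measure
$$\hat\mu_j(I)=n^{-1}\sum_{l=1}^nB_j(W_l)\,\mathbf 1(Y_l\in I)$$
has expectation $\int_I\mu_j$. Thus every term in (2.2) can be estimated by smoothing in $y$ alone.

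### 2.2. Two estimators based on corrected moments

Let $\|g\|_\beta$ be the Hölder norm on $[0,1]$. It is the sum of the supremum norms of the derivatives of order less than $\beta$ and the Hölder constant of the last of them.

Let $J_m$ be the orthonormal polynomials for the weight $u(1-u)$ on $[0,1]$. For $0<h<1$ put
$$K(y,u)=\{u(1-u)\}_+\sum_{m\le\beta}J_m(y)J_m(u),\qquad K_h(y,u)=\frac1hK\Big(y,\ y+\frac{u-y}h\Big).$$
The support of $K_h(y,\cdot)$ is a subinterval of $[0,1]$ of length $h$ that contains $y$. The operator $\mathcal K_hg(y)=\int K_h(y,u)g(u)\,du$, which we also apply to measures, reproduces polynomials of degree at most $\beta$. Subtracting a Taylor polynomial gives
$$\|\mathcal K_hg-g\|_\infty+h\,\|(\mathcal K_hg-g)'\|_\infty\le C\|g\|_\beta h^\beta.\tag{2.4}$$

Both estimators set $\hat\eta(x,y)=\sum_{|j|\le k}\hat\theta_j(y)\xi^j$ and substitute $\hat\eta$ in (1.2). They are therefore proper densities.

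*The fixed-degree estimator $\hat p_F$.* Take $r=1$. Form $\tilde\mu$ and $\tilde M$ from $\tilde\mu_j=\mathcal K_h\hat\mu_j$, and let
$$\hat\theta(y)=\int_0^y\tilde M(u)^{-1}\tilde\mu'(u)\,du.\tag{2.5}$$
Set $\hat\theta=0$ if $\tilde M$ is singular somewhere.

*The growing-degree estimator $\hat p_G$.* Given $\beta,\rho,q$ and a degree $k$, put
$$r=k^{1/q},\quad \delta=k^{1/q-1/\rho},\quad \ell=\exp\Big(-\frac{\log n}{\sqrt{\log\log n}}\Big),\quad h_a=\ell\,\delta^{(k-a)/\beta}\quad(0\le a\le k).$$
Let $\Theta$ consist of all $\vartheta=(\vartheta_j)_{|j|\le k}$ with $\vartheta(0)=0$ and $\|\vartheta_j\|_\beta\le\delta^{|j|}/\ell$. For $\vartheta\in\Theta$ and a vector $c$, the residual of the integrated form of (2.2) is the measure
$$\hat R_i(du)=\hat\mu_i(du)-\Big\{c_i+\sum_{|j|\le k}\int_{[0,u]}\vartheta_j'\,d\hat\mu_{i+j}\Big\}du.$$
Let $(\hat\theta,\hat c)$ minimize, to within $1/n$, the convex criterion
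$$S(\vartheta,c)=\max_{|i|\le a\le k}\|\mathcal K_{h_a}\hat R_i\|_\infty.\tag{2.6}$$
A measurable choice can be made from a countable set that is dense in the $C^1$ topology.

*Unknown error law.* Suppose each subject has a replicate $W'=X+U'$, where $U'$ is an independent copy of $U$. If $U$ is known to be normal, replace $\Phi_U(t)$ in (2.3) by $\hat\Phi_U(t)=\exp(t^\top\hat\Sigma t/2)$, where $\hat\Sigma=(2n)^{-1}\sum_l(W_l-W_l')(W_l-W_l')^\top$. Otherwise use the empirical form of the identity of Kotlarski (1967),
$$\log\hat\Phi_U(t)=\log\Big(\frac1n\sum_le^{t^\top W_l}\Big)-\int_0^1\frac{\sum_lt^\top W_l'\,e^{ut^\top W_l}}{\sum_le^{ut^\top W_l}}\,du.\tag{2.7}$$
Only the Taylor coefficients at $t=0$ are needed.

## 3. Asymptotic properties

### 3.1. Preamble

Let $\beta\ge2$, $1\le\rho<q\le\infty$ and $L\ge1$. Put $\omega(x)=\exp(-|x/L|^q)$. When $q=\infty$, read $1/q=0$ and $\omega(x)=\mathbf 1(|x|\le L)$. The class $\mathcal P=\mathcal P(\beta,\rho,q,L)$ consists of the densities $p(x,y)=p(x,0)\exp\eta(x,y)$ on $\mathbb R^d\times[0,1]$, with $\eta(x,0)=0$, that satisfy the following conditions.

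**Conditions P:**

- (P1) Each $\eta(\cdot,y)$ extends to an entire function on $\mathbb C^d$, and $\|\eta(z,\cdot)\|_\beta\le L\exp(L|z|^\rho)$ for all $z$.
- (P2) $p(x,y)+|\partial_yp(x,y)|\le L\,\omega(x)$.
- (P3) For each integer $k\ge1$, the set $\{|x|\le Lk^{1/q}\}$ contains a cube of side $k^{1/q}/L$ on which $p(x,y)\ge L^{-k}$ for all $y$.

Conditions (P2) and (P3) say that the covariate has tail index $q$. For $q=\infty$ they ask for bounded support and a density bounded below on one cube. Neither involves smoothness in $x$.

We assume one of two conditions on the error, each with an associated constant $\gamma$.

**Conditions U:**

- (U1) $U\sim N(0,\Sigma)$, where $\Sigma$ may be singular. Here $\gamma=1/2$.
- (U2) $E\exp(c|U|)<\infty$ for some $c>0$. Here $\gamma=1$.

Condition (U2) allows the characteristic function of $U$ to have zeros. Define
$$\kappa=\frac{2(\gamma-1/q)_+}{1/\rho-1/q},\qquad \alpha=\alpha(\beta,\rho)=\frac1{\max(2+1/\beta,\ 2+\kappa,\ 2\kappa)}.\tag{3.1}$$
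We measure errors by
$$\mathcal L(\hat p,p)=\iint|\hat p(y|x)-p(y|x)|\,f_X(x)\,dy\,dx,\qquad \|g\|_\omega^2=\int\sup_y|g(x,y)|^2\,\omega(x)\,dx.$$
For each $x$ we have $\int|\hat p-p|\,dy\le2\sup_y|\log(\hat p/p)|\le4\sup_y|\hat\eta-\eta|$. Since $f_X\le L\omega$,
$$\mathcal L(\hat p,p)\le4L^{1/2}\,\|\hat\eta-\eta\|_\omega.\tag{3.2}$$

### 3.2. Properties of the growing-degree estimator

**Theorem 3.1.** *Assume (U1) or (U2). Let the error law be known, or estimated from replicates as in Section 2.2. Let $k$ be the smallest integer with $\delta^k\le n^{-\alpha}$. Fix $\epsilon>0$ and $A>0$. For all large $n$ and all $p\in\mathcal P$, with probability at least $1-1/n$,*
$$\|\hat\eta-\eta\|_\omega+\sup_{|x|\le A,\ 0\le y\le1}|\hat\eta(x,y)-\eta(x,y)|\le n^{-\alpha+\epsilon}.$$
*Consequently $\sup_{p\in\mathcal P}E\,\mathcal L(\hat p_G,p)\le n^{-\alpha+o(1)}$.*

Under normal error the exponent cannot be improved.

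**Theorem 3.2.** *Let $U\sim N(0,\Sigma)$ with $\Sigma$ known and nonsingular. For all $d\ge1$, $\beta\ge2$, $1\le\rho<q\le\infty$ and all sufficiently large $L$,*
$$\inf_{\hat p}\ \sup_{p\in\mathcal P}E\,\mathcal L(\hat p,p)=n^{-\alpha+o(1)},$$
*where the infimum is over all estimators and $\alpha$ is given by (3.1) with $\gamma=1/2$.*

The three regimes have different causes.

| Range | $\alpha$ | What limits the rate |
|---|---|---|
| $\kappa\le1/\beta$, including all $q\le2$ | $\beta/(2\beta+1)$ | smoothing in $y$ |
| $1/\beta\le\kappa\le2$ | $1/(2+\kappa)$ | noise in the corrected moments |
| $\kappa\ge2$ | $1/(2\kappa)$ | the unknown design |

The first exponent could not be improved even if $X$ were observed. In the third regime, a change of design makes $\eta$ indistinguishable from a multiple of itself. This is attenuation at a high polynomial degree. For a bounded covariate, $\kappa=\rho$.

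Smoothness of $\eta$ in $x$ does not by itself explain these rates. The continuity of the response is also needed. Let $\varphi$ be the standard normal density.

**Proposition 3.1.** *Let $d=1$ and $U\sim N(0,\sigma^2)$ with $\sigma>0$ known. Let $Y\in\{0,1\}$ have log odds $a+\cos x$. There is a constant $C$ such that, for large $n$,*
$$\inf_{\hat a}\ \sup_{|a|\le1,\ 1/12\le f_X/\varphi\le12}E|\hat a-a|\ge\exp\big(-C\sqrt{\log n}\,\log\log n\big).$$

In this model $p(y|x)\propto\exp\{y(a+\cos x)\}$ for $y\in\{0,1\}$, and the bound excludes every polynomial rate. If $y$ instead ranges over $[0,1]$, with the same designs and the same error, Theorem 3.1 estimates $a=\eta(\pi/2,1)$ at rate $n^{-1/2+\epsilon}$.

### 3.3. Properties of the fixed-degree estimator

For a fixed degree, the factor $n^{o(1)}$ disappears and $X$ need not have a density.

**Conditions F:**

- (F1) The law of $(X,Y)$ is $\exp\{\eta(x,y)\}\,\nu(dx)\,dy$, where $\eta(x,y)=\sum_{|j|\le k}\theta_j(y)x^j$ with $k$ known, $\theta(0)=0$, and $\|\theta_j\|_\beta<\infty$ for some $\beta\ge2$.
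- (F2) $\int(1+|x|)^m\sup_y\exp\{\eta(x,y)\}\,\nu(dx)<\infty$ for every $m$, and no nonzero polynomial of degree at most $k$ vanishes $\nu$-almost everywhere.

**Theorem 3.3.** *Assume Conditions F and $E|U|^{4k}<\infty$, and take $h\asymp n^{-1/(2\beta+1)}$. Suppose the moments of $U$ of order at most $2k$ are known, or are estimated with error $O_p(h^\beta)$. Then, for every $(x,y)$,*
$$\hat p_F(y|x)-p(y|x)=O_p\big(n^{-\beta/(2\beta+1)}\big).$$
*For every $x$, the same rate holds in the $L^2[0,1]$ norm in $y$.*

With one replicate, the Taylor coefficients of (2.7) provide root-$n$ estimators of these moments. In the scalar linear case no side information is needed, with two exceptions.

**Theorem 3.4.** *Consider the model given by Conditions F with $d=k=1$ and $\theta_1$ not constant. Suppose nothing is known about $U$ except that $EU=0$ and $EU^6<\infty$. Then $\theta$ is identified from the law of $(W,Y)$ if and only if the law of $X$ given $Y=0$ is neither normal nor an affine image of a Poisson law. When $\theta$ is identified, $\operatorname{Var}(U)$ can be estimated from $\{(W_l,Y_l)\}$ with error $O_p(n^{-\beta/(2\beta+1)})$, so Theorem 3.3 applies.*

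This parallels the theorem of Reiersøl (1950) for linear regression and its nonparametric extension by Schennach and Hu (2013). Gassiat et al. (2022) proved identification for general signals with dependent components and tails lighter than normal. In that generality their minimax rate is logarithmic, and it remains so with replicates (Capitao-Miniconi et al., 2024).

## 4. Selection of bandwidths and degree

The estimator $\hat p_F$ has no bandwidth in $x$. Its single bandwidth has the order used to estimate the marginal density of $Y$, so measurement error calls for no change in that order.

The degree and bandwidths of $\hat p_G$ depend on $(\beta,\rho)$. They can be selected by the method of Lepski (1991). Fix $q$, $L$, $\bar\rho\in[1,q)$ and $\epsilon>0$, and put $\alpha_m=\alpha(2,\bar\rho)+m\epsilon$ for $m=0,1,\dots$. By (3.1), the set
$$\{(\beta,\rho)\in[2,\infty)\times[1,\bar\rho]:\ \alpha(\beta,\rho)\ge\alpha_m\}$$
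is either empty or a rectangle $[\beta_m,\infty)\times[1,\rho_m]$. It is nonempty for finitely many $m$. For those $m$, let $\hat\eta_m$ be the estimator tuned to $(\beta_m,\rho_m)$, and set
$$\hat m=\max\big\{m:\ \|\hat\eta_m-\hat\eta_{m'}\|_\omega\le2n^{-\alpha_{m'}+\epsilon}\ \text{ for all }m'<m\big\}.$$

**Theorem 4.1.** *Under the error assumptions of Theorem 3.1, for every $\beta\ge2$ and $\rho\in[1,\bar\rho]$, the density estimator built from $\hat\eta_{\hat m}$ has maximal risk at most $n^{-\alpha(\beta,\rho)+3\epsilon}$ over $\mathcal P(\beta,\rho,q,L)$ for all large $n$.*

## 5. Examples

Selecting subjects by their response preserves (1.1) and the independence of $U$. For an unbounded response, the results therefore apply to the density of $Y$ given $X=x$ and $Y\in I$, for any bounded interval $I$. On $I$, this density is $p(y|x)$ up to a factor depending only on $x$.

Models (C1) and (C3) of Huang and Zhou (2020) have
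$$[Y|X=x]\sim N\{m(x),\sigma^2(x)\},\qquad \sigma(x)=e^{1-x/3}/8,$$
with $m(x)=\sin(\pi x/2)$ or $m(x)=x$. Here $\eta$ is a combination of $\sigma^{-2}(x)$ and $m(x)\sigma^{-2}(x)$ whose coefficients are polynomials in $y$. Hence (P1) holds with $\rho=1$ and every $\beta$.

For $X\sim N(0,1)$, we have $p+|\partial_yp|\le C\varphi(x)\{\sigma^{-1}(x)+\sigma^{-2}(x)\}$, and $p\ge C^{-k}$ on $[-\sqrt k,0]\times I$. So (P2) and (P3) hold with $q=2$. For their uniform covariate they hold with $q=\infty$. Theorem 3.1 gives the following upper bounds for every $\epsilon>0$.

| Covariate | Normal error | Any error satisfying (U2) |
|---|---|---|
| normal | $n^{-1/2+\epsilon}$ | $n^{-1/4+\epsilon}$ |
| uniform | $n^{-1/3+\epsilon}$ | $n^{-1/4+\epsilon}$ |

Their mixture model (C2) does not satisfy (P1).

Condition (F1) covers the proportional likelihood ratio model of Luo and Tsai (2012) with a smooth positive baseline density on $[0,1]$. In that model $\theta_j(y)$ is linear in $y$ for $j\neq0$.

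## 6. Discussions

With a continuous response, the log conditional density solves a linear equation whose coefficients can be corrected exactly for measurement error. Under Conditions P this leads to polynomial rates without smoothness of the design, and Theorem 3.2 identifies the best exponent under normal error.

The results have several limits. Condition (P1) is strong, and nothing here improves the logarithmic rates under finite smoothness in $x$. The tail index $q$ is taken as known. The factor $n^{o(1)}$ depends on $d$ and may matter at practical sample sizes, and we have not studied finite-sample performance. The exponent under (U2) is only an upper bound. The normalization over an unbounded response, and multivariate responses, are not treated.

## Appendix A: Proof of Theorem 3.1

Write $a\preceq b$ if $a\le C^kb$ for all large $k$. The constant $C$ may depend on $d,\beta,\rho,q,L$, the error law, and any quantity declared fixed. Since $k=O(\log n/\log\log n)$,
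$$C^k=n^{o(1)},\qquad C^k\ell\to0,\qquad \ell=n^{-o(1)},\qquad \delta^k=n^{-\alpha+o(1)}.$$
All vectors have dimension polynomial in $k$, so the choice of norm is immaterial. Put
$$\Gamma=k^{(\gamma-1/q)_+}=\delta^{-\kappa/2}.$$

### A.1. Moments and Taylor coefficients

Expand $\eta(x,y)=\sum_j\theta_j(y)\xi^j$. Let $\theta=(\theta_j)_{|j|\le k}$ and $T(x)=\sum_{|j|>k}\|\theta_j\|_\beta|\xi^j|$.

**Lemma A.1.** *Fix $N$ and $A$.*

*(a) We have $\int(1+|\xi|)^{Nk}\omega\,dx\preceq1$. The coefficients of a polynomial in $\xi$ of degree at most $Nk$ are $\preceq$ its $L^2$ norm on any cube of side $1/L$ in $\{|\xi|\le L\}$.*

*(b) Uniformly in $y$, $\|M\|+\|M'\|+\|M^{-1}\|\preceq1$.*

*(c) We have $\|\theta_j\|_\beta\preceq\delta^{|j|}$ and $(\int T^2\omega)^{1/2}+\sup_{|x|\le A}T(x)\preceq\delta^k$.*

*Proof.* For $a\ge1$, a gamma integral gives
$$\int|x|^a\omega\,dx\le C^aa^{a/q}.\tag{A.1}$$
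This proves the first claim in (a). For the second, expand in the orthonormal tensor Legendre polynomials of the cube. Those of degree $a$ have monomial coefficients bounded by $C^{a+1}$.

In (b), the bounds on $M$ and $M'$ follow from (P2) and (a). The bound on $M^{-1}$ follows from (P3) and (a), because $v^\top Mv=\int(\sum_jv_j\xi^j)^2p\,dx$.

For (c), Cauchy's formula on the polydisc of radius $R$ gives $\|\theta_j\|_\beta\le L\exp(LR^\rho)(r/R)^{|j|}$. Taking $R=k^{1/\rho}$ proves the first claim. Taking $R=|j|^{1/\rho}$ gives $T(x)\le\sum_{a>k}C^aa^{-a/\rho}|x|^a$. By (A.1) and Minkowski's inequality, both norms of $T$ are at most $\sum_{a>k}(C\delta)^a\preceq\delta^k$. ∎

### A.2. The corrected empirical moments

Let $Z_j(du)=\hat\mu_j(du)-\mu_j(u)\,du$.

**Lemma A.2.** *Fix $\epsilon\in(0,1/2)$. For large $n$, with probability at least $1-1/n$,*
$$|Z_j(I)|\le n^\epsilon\,\Gamma^{|j|}(h/n)^{1/2}\tag{A.2}$$
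*for all $|j|\le2k$, all $h\in[1/n,1]$ and all intervals $I\subset[0,1]$ of length at most $h$.*

*Proof.* First let the error law be known. Fix a large $s\ge2$. For a small fixed $\tau_0>0$ put
$$\tau=\tau_0k/(r\Gamma)=\tau_0\min(k^{1-\gamma},k^{1-1/q}).$$
Under either (U1) or (U2), we have $\sup_{|t|\le\tau}|1/\Phi_U(t)|\preceq1$ over complex $t$, and $E\exp(sd\tau|U|)\preceq1$. Young's inequality gives $\int\exp(sd\tau|x|)\,\omega\,dx\preceq1$.

Cauchy's estimate in (2.3), with $j!\le(2k)^{|j|}$, gives $|B_j(w)|\preceq\Gamma^{|j|}\exp(d\tau|w|)$. By (P2),
$$E\{|B_j(W)|^m\mathbf 1(Y\in I)\}\preceq\Gamma^{m|j|}|I|,\qquad1\le m\le s.$$
Suppose $I$ is a union of adjacent cells of the grid of mesh $1/n$. Then $n|I|\ge1$, and Rosenthal's inequality gives
$$E|Z_j(I)|^s\preceq\Gamma^{s|j|}(|I|/n)^{s/2}.$$
Likewise, the total variation of $Z_j$ on one cell has $s$th moment $\preceq\Gamma^{s|j|}n^{-s}$. Every interval is a grid interval together with parts of at most two cells. For $s$ large, Markov's inequality and a union bound prove (A.2) with probability at least $1-n^{-2}$.

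Now let the error law be estimated. With probability at least $1-n^{-2}$,
$$\sup_{|t|\le\tau}|\Phi_U(t)/\hat\Phi_U(t)-1|\le n^{\epsilon-1/2}.\tag{A.3}$$
Under (U1), this holds because $E\|\hat\Sigma-\Sigma\|^s=O(n^{-s/2})$ and $\tau^2\le k$. Under (U2) we have $\tau=\tau_0$. For small $\tau_0$, the sample averages in (2.7) have $s$th central moments $O(n^{-s/2})$ uniformly on $|t|\le2\tau_0$. Cauchy's formula transfers this bound to their suprema over $|t|\le\tau_0$. On that polydisc $|E\exp(t^\top W)-1|\le1/2$, and the population version of (2.7) is $\log\Phi_U$. Markov's inequality gives (A.3).

By (2.3), the estimated polynomials are $\sum_{i\le j}\binom jib_iB_{j-i}$, where
$$\sum_ib_it^i/i!=\Phi_U(t/r)/\hat\Phi_U(t/r).$$
Here $b_0=1$, and (A.3) gives $|b_i|\preceq n^{\epsilon-1/2}\Gamma^{|i|}$ for $0<|i|\le2k$. By the first part of the proof, the measures built from the true polynomials satisfy $|\hat\mu_{j-i}(I)|\preceq\Gamma^{|j-i|}h^{1/2}$. So estimating the error law changes $\hat\mu_j(I)$ by $\preceq n^\epsilon\Gamma^{|j|}(h/n)^{1/2}$. Starting from $\epsilon/2$ in place of $\epsilon$ completes the proof. ∎

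### A.3. Stability of the moment equations

Components of high degree are noisy but small, so they can be smoothed more. A triangular factorization of $M$ preserves both features. Because $M$ varies with $y$, we freeze it on short intervals, as is done for Schauder estimates.

**Lemma A.3.** *Let $D=(D_j)_{|j|\le k}$ satisfy $D(0)=0$ and $\|D_j\|_\beta\le2\delta^{|j|}/\ell$. Let $G'=MD'$, and suppose that $\|\mathcal K_{h_a}G_i\|_\infty\le b$ whenever $|i|\le a\le k$. Then*
$$\sup_y\|D(y)\|\preceq(b+\delta^k)/\ell.$$

*Proof.* Let $\Omega=\sup_{|y-y'|\le\ell}\|D(y)-D(y')\|$, and fix $y_0,y_1$ with $|y_1-y_0|\le\ell$. Integration by parts gives
$$G(u)-G(y_0)=M(y_0)\{D(u)-D(y_0)\}+e(u),\qquad e(u)=\int_{y_0}^uM'(v)\{D(u)-D(v)\}\,dv.$$
By Lemma A.1(b), $\|e(u)\|\preceq\ell\,\Omega$ for $|u-y_0|\le2\ell$.

Order the multi-indices by degree and write $M(y_0)=HH^\top$ with $H$ lower triangular. Then $\|H\|+\|H^{-1}\|\preceq1$. Put $F=H^\top D$, so that
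$$F(u)-F(y_0)=H^{-1}\{G(u)-G(y_0)-e(u)\}.\tag{A.4}$$

Fix $j$ and let $a=|j|$. The component $F_j$ involves only those $D_i$ with $|i|\ge a$. By (2.4),
$$\|\mathcal K_{h_a}F_j-F_j\|_\infty\preceq\delta^ah_a^\beta/\ell\le\delta^k.$$
Row $j$ of (A.4) involves only those $G_i$ with $|i|\le a$. The operator $\mathcal K_{h_a}$ reproduces constants, and its windows at $y_0$ and $y_1$ lie within $2\ell$ of $y_0$. Hence
$$|\mathcal K_{h_a}F_j(y_1)-\mathcal K_{h_a}F_j(y_0)|\preceq b+\ell\,\Omega.$$

Combining the last two bounds and multiplying by $(H^\top)^{-1}$ gives $\Omega\preceq b+\delta^k+\ell\,\Omega$. Since $C^k\ell\to0$, it follows that $\Omega\preceq b+\delta^k$. Summing over at most $1+1/\ell$ intervals finishes the proof. ∎

### A.4. Completion of the proof

Define the population residual
$$R_i^{\vartheta,c}(u)=\mu_i(u)-c_i-\sum_{|j|\le k}\int_0^u\vartheta_j'\,\mu_{i+j}.$$
By Lemma A.1(c), $\theta\in\Theta$ for large $n$. By (2.1), Cauchy–Schwarz and Lemma A.1,
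$$\|R_i^{\theta,\mu(0)}\|_\infty\le L\int|\xi^i|\,T\,\omega\,dx\preceq\delta^k.\tag{A.5}$$

Work on the event (A.2). For a Lipschitz function $g$ on an interval $I$, integration by parts gives
$$\Big|\int_Ig\,dZ_j\Big|\le\Big(\sup_I|g|+\int_I|g'|\Big)\sup_{I'\subset I}|Z_j(I')|,$$
where $I'$ ranges over subintervals. Apply this to $K_{h_a}(y,\cdot)$, noting that $h_a\ge1/n$. Apply it also to $\vartheta_j'$, which is Lipschitz because $\beta\ge2$. Uniformly in $\vartheta\in\Theta$, $c$ and $|i|\le a\le k$,
$$\|\mathcal K_{h_a}(\hat R_i-R_i^{\vartheta,c})\|_\infty\le n^{\epsilon-1/2+o(1)}\Big\{\Gamma^a\delta^{-(k-a)/(2\beta)}+\max_{0\le m\le k}\Gamma^{k+m}\delta^m\Big\}.$$
The terms in braces are geometric in $a$ and $m$, so they are largest at the endpoints. Since $\Gamma=\delta^{-\kappa/2}$, each is at most
$$\max\big\{\delta^{-k/(2\beta)},\ \delta^{-k\kappa/2},\ \delta^{k(1-\kappa)}\big\}=\delta^{k-k/(2\alpha)}=\delta^k\,n^{1/2+o(1)}.$$
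Therefore
$$\|\mathcal K_{h_a}(\hat R_i-R_i^{\vartheta,c})\|_\infty\le n^{-\alpha+\epsilon+o(1)}.\tag{A.6}$$

By (A.5) and (A.6),
$$S(\hat\theta,\hat c)\le S\{\theta,\mu(0)\}+1/n\le n^{-\alpha+\epsilon+o(1)}.$$
Put $D=\hat\theta-\theta$ and $G=R^{\theta,\mu(0)}-R^{\hat\theta,\hat c}$, so that $G'=MD'$. By (A.5) and (A.6) again, Lemma A.3 applies with $b=n^{-\alpha+\epsilon+o(1)}$. Hence $\sup_y\|D(y)\|\le n^{-\alpha+\epsilon+o(1)}$.

Finally,
$$\sup_y|\hat\eta(x,y)-\eta(x,y)|\le\sup_y\|D(y)\|\sum_{|j|\le k}|\xi^j|+T(x).$$
As $\epsilon$ is arbitrary, Lemma A.1 gives the first claim of the theorem. The risk bound follows from (3.2) and $\mathcal L\le2$. ∎

## Appendix B: Proof of Theorem 3.2

Only the lower bound remains. Let $f_0(x)\propto\exp(-|x|^q)$ on $\mathbb R$, which is uniform on $[-1,1]$ when $q=\infty$.

It suffices to treat $d=1$. For larger $d$, let $X_2,\dots,X_d$ be independent with density $f_0$, and independent of $(X_1,Y)$. Since $\Sigma$ is nonsingular, the data are a randomization of $(X_1+U_0,Y)$ with $U_0\sim N(0,\sigma^2)$ for some $\sigma>0$.

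Take $X\sim f_0$ independent of $Y$. The problem then contains estimation of a $\beta$-Hölder density on $[0,1]$ with values in $[1/2,2]$. Its minimax $L^1$ risk is at least of order $n^{-\beta/(2\beta+1)}$ (Bretagnolle and Huber, 1979; see Tsybakov, 2009, Chapter 2, for the method). This settles the case $q\le2$.

From now on let $q>2$. We prove the lower bounds $n^{-1/(2+\kappa)-o(1)}$ and $n^{-1/(2\kappa)-o(1)}$. Let $k$ be large, with $r$, $\delta$ and $\xi$ as before, and fix an integer $N\ge\kappa$. Constants in this appendix do not depend on $L$.

Write $\langle Q\rangle=\int Q(\xi)f_0(x)\,dx$. Call a polynomial in $\xi$ *tame* if its degree is $O(k)$ and its coefficients are $\preceq1$. Consider the Gram matrix under $f_0$ of the monomials of degree $O(k)$. By Lemma A.1(a), this matrix and its inverse have norm $\preceq1$. The same holds when integration is restricted to $|\xi|\le1$.

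### B.1. A perturbation that preserves $k$ moments

Let $P$ be the monic polynomial of degree $k$ that is orthogonal under $f_0$ to all lower degrees. It is tame and has real zeros. If $P=(\xi-z)Q$, orthogonality gives $z=\langle\xi Q^2\rangle/\langle Q^2\rangle$. By Jensen's inequality,
$$z^{2k}\le\langle\xi^{2k}Q^2\rangle/\langle Q^2\rangle\preceq1.$$
So all zeros of $P$ are bounded by a constant $C_0\ge1$.

Set $\pi_1=P$, and write
$$\psi_t=\sum_{l=1}^Nt^l\pi_l,\qquad \exp\psi_t=\sum_{l\ge0}t^lE_l.$$
For $2\le l\le N$, the difference $E_l-\pi_l$ is a fixed polynomial in $\pi_1,\dots,\pi_{l-1}$. Define $-\pi_l$ recursively as the orthogonal projection of this difference on the polynomials of degree less than $k$. Then all $\pi_l$ are tame, and
$$\langle\xi^jE_l\rangle=0\qquad(j<k,\ 1\le l\le N).\tag{B.1}$$

### B.2. A change of design that hides attenuation

For $c\in[0,1]$ write $\exp\{(1+c)\psi_t\}=\sum_lt^lE_l^c$.

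**Lemma B.1.** *There is a function $g$ with $\|g\|_\infty\preceq c$ such that $\Delta_l=(1+g)E_l^c-E_l$ satisfies*
$$\langle\xi^j\Delta_l\rangle=0\qquad(j<2k,\ 0\le l\le N).\tag{B.2}$$

*Proof.* For $1\le l\le N$, the polynomial $E_l^c-(1+c)^lP^l/l!$ has degree at most $(l-1)k$. Consider
$$\xi^j\quad(j<2k),\qquad\qquad \xi^jE_l^c\quad(k\le j<2k,\ 1\le l\le N).\tag{B.3}$$
These polynomials have the distinct degrees $0,\dots,(N+2)k-1$. They form a basis of the space $\mathcal V$ of polynomials of degree less than $(N+2)k$.

We claim that each monomial $\xi^a\in\mathcal V$ has coordinates $\preceq1$ in this basis. This is clear for $a<2k$. Let $(l+1)k\le a<(l+2)k$ with $l\ge1$, and expand
$$\xi^{lk}/P^l=\sum_{m\ge0}b_m\xi^{-m}.$$
Cauchy's estimate on $|\xi|=2C_0$ gives $|b_m|\le2^{lk}(2C_0)^m\preceq1$ for $m\le k$. Therefore
$$\xi^a-\frac{l!}{(1+c)^l}\sum_{m=0}^{a-(l+1)k}b_m\,\xi^{a-lk-m}E_l^c$$
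is tame and has degree less than $(l+1)k$. The sum involves only elements of (B.3). Induction on $l$, which takes at most $N$ steps, proves the claim.

Define a linear functional $\Lambda$ on $\mathcal V$ by setting
$$\Lambda(\xi^jE_l^c)=\langle\xi^j(E_l-E_l^c)\rangle$$
on the basis (B.3), where $E_0=E_0^c=1$. These values are $\preceq c$ in modulus. By the claim, $|\Lambda(\xi^a)|\preceq c$ for all monomials in $\mathcal V$. Inverting the Gram matrix on $|\xi|\le1$ gives a function $g$, equal to $\mathbf 1(|\xi|\le1)$ times an element of $\mathcal V$, such that $\langle Qg\rangle=\Lambda(Q)$ on $\mathcal V$ and $\|g\|_\infty\preceq c$. This proves (B.2) for the pairs $(j,l)$ in (B.3).

It remains to treat $j<k$ and $l\ge1$. The function $\Delta=(1+g)e^{(1+c)\psi_t}-e^{\psi_t}$ satisfies
$$\partial_t\Delta=(1+c)(\partial_t\psi_t)\Delta+c\,\partial_te^{\psi_t}.$$
Comparing coefficients of $t^{l-1}$ gives
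$$l\Delta_l=(1+c)\sum_{m=1}^lm\,\pi_m\Delta_{l-m}+c\,l\,E_l.$$
For $j<k$, the polynomial $\xi^j\pi_m$ has degree less than $2k$. Induction on $l$ and (B.1) now give $\langle\xi^j\Delta_l\rangle=0$. ∎

Take $c=C_1^{-k}$, with $C_1$ so large that $\|g\|_\infty\le1/2$.

### B.3. Three members of the class

We cut off $\psi_t$ with an entire function. Let $\zeta(v)$ be $(\sin v/v)^{(N+2)k}$ times the Taylor polynomial of degree $(N+1)k-1$ of $(v/\sin v)^{(N+2)k}$. By Cauchy's estimate on the unit circle, that polynomial has coefficients $\preceq1$. Hence $|\zeta(v)|\le\exp\{Ck(1+|v|)\}$ on $\mathbb C$. For real $v$,
$$|\zeta(v)|\preceq(1+|v|)^{-k},\qquad|\zeta(v)-1|\preceq|v|^{(N+1)k}.\tag{B.4}$$
The second bound follows from Schwarz's lemma when $|v|\le1$, and from the first bound otherwise.

Put $t_0=C_2^{-k}\delta^k$, $v=\delta\xi=x/k^{1/\rho}$ and
$$\eta_1(x,y)=\zeta(v)\,\psi_{t_0y}(\xi).$$
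Since $|\pi_l(\xi)|\preceq\delta^{-k}(1+|v|)^k$, for all complex $x$ we have
$$\|\eta_1(x,\cdot)\|_\beta\le(C/C_2)^k\,|\zeta(v)|\,(1+|v|)^k.$$
Also $k|v|\le k+|x|^\rho$. For $C_2$ large, this norm is therefore at most $\exp(C|x|^\rho)$ on $\mathbb C$ and at most $1/2$ on $\mathbb R$.

Define three densities on $\mathbb R\times[0,1]$:
$$p_0=f_0,\qquad p_1\propto f_0\,e^{\eta_1},\qquad p_2\propto f_0\,(1+g)\,e^{(1+c)\eta_1}.$$
Each lies between two constant multiples of $f_0$. For large $L$, all three belong to $\mathcal P$.

*Moments.* Expand $e^{\eta_1}$ to order $N$ in $\eta_1$. Use (B.4) to replace $\zeta$ by one, and discard the powers of $t_0$ above $N$. This gives
$$\Big|e^{\eta_1}-\sum_{l\le N}(t_0y)^lE_l\Big|\preceq\delta^{(N+1)k}(1+|\xi|)^{Ck}.$$
The same bound holds for $e^{(1+c)\eta_1}$ with $E_l^c$ in place of $E_l$. By (B.1) and (B.2) with $j=0$, both normalizing constants differ from one by $\preceq\delta^{(N+1)k}$. Using (B.1) and (B.2) again, for $i=1,2$ and every $y$,
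$$\Big|\int\xi^j(p_i-p_{i-1})\,dx\Big|\preceq\delta^{(N+1)k}\qquad(j<ik).\tag{B.5}$$
Since $|\eta_1|\preceq\delta^k(1+|\xi|)^k$, we also have
$$\int(p_1-p_0)^2/f_0\,dx\preceq\delta^{2k},\qquad\int(p_2-p_1)^2/f_0\,dx\le C.\tag{B.6}$$

*Separation.* The three conditional densities are bounded above and below by constants. Hence $\int|p_i(y|x)-p_{i-1}(y|x)|\,dy$ is at least a constant times the $L^1[0,1]$ norm of their log ratio. That log ratio is a polynomial in $y$ of degree at most $N$. Its linear coefficient has modulus at least $c\,t_0|\zeta(v)P(\xi)|$, and its $L^1$ norm is at least a constant times this modulus.

On $|\xi|\le1$ we have $\zeta(v)\ge1/2$ and $f_0\succeq1$. Since $P$ is monic and tame, $\int_{-1}^1|P|\ge\int_{-1}^1P^2/\sup_{[-1,1]}|P|\succeq1$. Thus
$$\iint|p_i(y|x)-p_{i-1}(y|x)|\,f_0(x)\,dy\,dx\succeq\delta^k,\qquad i=1,2.\tag{B.7}$$

### B.4. Distance between the observed laws

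Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density, and let $p_i^*(\cdot,y)=p_i(\cdot,y)*\varphi_\sigma$. Because $f_0$ is symmetric and $\cosh\ge1$, we have $p_i^*(w,y)\ge\varphi_\sigma(w)/C$.

We use the standard moment expansion for normal mixtures, as in Cai and Low (2011). For $f=(p_i-p_{i-1})(\cdot,y)$,
$$\int\frac{(f*\varphi_\sigma)^2}{\varphi_\sigma}=\iint f(x)f(x')\,e^{xx'/\sigma^2}dx\,dx'=\sum_{j\ge0}\frac{(\int x^jf)^2}{\sigma^{2j}j!}.$$
The integrals and the series converge absolutely because $q>2$.

By (B.5) and $r^2\le k$, the terms with $j<ik$ sum to $\preceq\delta^{2(N+1)k}$. For $j\ge ik$, Cauchy–Schwarz and (A.1) bound the $j$th term by
$$\big(Cj^{2/q-1}\big)^j\int f^2/f_0\le(C\delta^\kappa)^j\int f^2/f_0.$$
Using (B.6) and $N\ge\kappa$, we obtain
$$\chi^2(p_1^*,p_0^*)\le C^k\delta^{(2+\kappa)k},\qquad\chi^2(p_2^*,p_1^*)\le C^k\delta^{2\kappa k}.$$

For either pair, take the smallest $k$ for which its bound is at most $1/n$. Then $C^k=n^{o(1)}$, and $\delta^k$ equals $n^{-1/(2+\kappa)+o(1)}$ or $n^{-1/(2\kappa)+o(1)}$, respectively. The Kullback–Leibler divergence between the two samples is at most one. The integral of the minimum of their densities is therefore at least $1/(2e)$ (Tsybakov, 2009, Lemma 2.6).

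Both covariate densities are at least $f_0/C$. By the triangle inequality and (B.7), every estimator has risk $\succeq\delta^k$ at one member of the pair. ∎

## Appendix C: Proof of Proposition 3.1

Norms of periodic functions are taken over one period. We first show that real trigonometric polynomials $P,Q$ of degree at most $T$, where $T\ge2$, satisfy
$$\|P\|_\infty\le e^{CT\log T}\,\|F\|_{L^1},\qquad F=Pe^{\cos x}-Q.\tag{C.1}$$
This is clear if $P$ or $Q$ is zero. Otherwise put $V=P'Q-PQ'-PQ\sin x$, which has degree at most $2T+1$. Then $F'Q-FQ'=e^{\cos x}V$, so
$$\int e^{\cos x}V^2=-\int F\,(2Q'V+QV').$$
Bernstein's inequality and the bound $\|V\|_\infty^2\le CT\int V^2$ give
$$\|V\|_\infty\le CT^2\|Q\|_\infty\|F\|_{L^1}.\tag{C.2}$$

With $z=e^{\mathrm ix}$, write $P=z^{-T}P_0(z)$ and $Q=z^{-T}Q_0(z)$. As a Laurent polynomial in $z$,
$$V=\mathrm i\,z^{1-2T}P_0Q_0\Big\{\frac{P_0'}{P_0}-\frac{Q_0'}{Q_0}+\frac{1-z^{-2}}2\Big\}.$$
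The product $P_0Q_0$ has at most $4T$ zeros. So one of the points $z=40Tm$, $1\le m\le4T+1$, is at distance at least $16T$ from all of them. At that point the expression in braces has modulus at least $1/5$.

For every zero $z_0$ and every $|z'|=1$ we have $|z'-z_0|\le|z|\,|z-z_0|$. Hence $\|P\|_\infty\|Q\|_\infty\le|z|^{4T}|P_0(z)Q_0(z)|$. The maximum principle gives $|V(z)|\le|z|^{2T+1}\|V\|_\infty$. Therefore
$$\|P\|_\infty\|Q\|_\infty\le5\,(200T^2)^{8T}\|V\|_\infty.$$
Together with (C.2), this proves (C.1).

By (C.1), the functional $Pe^{\cos x}-Q\mapsto\int Pe^{\cos x}$ is well defined on a subspace of $L^1$, with norm at most $B=e^{C'T\log T}$. The Hahn–Banach theorem gives a periodic $g$ with $\|g\|_\infty\le B$ such that neither $g$ nor $(g-1)e^{\cos x}$ has a frequency in $[-T,T]$.

Put $b=1/(2B)$. For $y\in\{0,1\}$, compare the laws proportional to
$$\varphi(x)\,e^{y\cos x}\qquad\text{and}\qquad\varphi(x)\{1+bg(x)\}(1+b)^{-y}e^{y\cos x}.$$
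They have $a=0$ and $a=-\log(1+b)$, and both satisfy the bounds on $f_X$. For each $y$, the displayed functions differ by $\varphi$ times a periodic function that is bounded by a constant and has no frequency in $[-T,T]$.

The $L^1(\mathbb R)$ norm of $(\varphi e^{\mathrm imx})*\varphi_\sigma$ is $\exp[-\sigma^2m^2/\{2(1+\sigma^2)\}]$. Take $T=\lceil C\sqrt{\log n}\rceil$ with $C$ large, and sum over $|m|>T$. The two laws of $(W,Y)$ are then within $n^{-2}$ in total variation. The two-point argument gives a risk of order at least $b$. ∎

## Appendix D: Proofs of Theorems 3.3 and 3.4

### D.1. Proof of Theorem 3.3

For $|j|\le2k$, let
$$m_j(y)=f_Y(y)E(W^j|Y=y),\qquad\hat m_j(y)=n^{-1}\sum_lW_l^jK_h(y,Y_l),\qquad e=\hat m-m.$$
Conditions F imply $\|m_j\|_\beta<\infty$. They also imply that (2.2) holds and that $M$ is uniformly positive definite. By (2.4) and the usual variance bound,
$$\sup_yE\|e(y)\|^2=O(h^{2\beta}),\qquad\sup_yE\|e'(y)\|^2=O(h^{2\beta-2}).$$
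Hence $\|\hat m'\|_{L^2}=O_p(1)$ and
$$\|e\|_\infty^2\le\|e\|_{L^2}^2+2\|e\|_{L^2}\|e'\|_{L^2}=o_p(1).$$

Let $\Psi$ be a smooth matrix-valued function on a neighborhood of the range of $m$. Write
$$\Psi(\hat m)\hat m'-\Psi(m)m'=\{\Psi(\hat m)-\Psi(m)\}\hat m'+\Psi(m)e'.$$
Apply Cauchy–Schwarz to the first term and integrate the second by parts. Uniformly in $y$,
$$\int_0^y\Psi(\hat m)\hat m'-\int_0^y\Psi(m)m'=\Psi\{m(y)\}\,e(y)+O_p(h^\beta).\tag{D.1}$$
The same holds if $\Psi$ depends smoothly on a parameter that is estimated with error $O_p(h^\beta)$.

The functions $\mu_j$ are linear in $m$, with coefficients that are polynomials in the error moments. So (2.5) has the form treated in (D.1), and
$$\|\hat\theta(y)-\theta(y)\|\le C\|e(y)\|+O_p(h^\beta)$$
uniformly in $y$. Substitution in (1.2) gives both claims. ∎

### D.2. Proof of Theorem 3.4

Let $c_1(y),c_2(y),c_3(y)$ be the first three cumulants of $W$ given $Y=y$, and let $u_l=EU^l$. The corresponding cumulants of $X$ are $c_1$, $c_2-u_2>0$ and $c_3-u_3$. The law of $X$ given $Y=y$ is proportional to $e^{\theta_1(y)x}\nu(dx)$. Therefore
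$$c_1'=\theta_1'\,(c_2-u_2),\qquad c_2'=\theta_1'\,(c_3-u_3).$$
Eliminating $\theta_1'$ and integrating gives
$$u_2\{c_2(y)-c_2(0)\}-u_3\{c_1(y)-c_1(0)\}=\int_0^y(c_2c_2'-c_3c_1').\tag{D.2}$$

Suppose the two functions in braces are linearly independent. Then (D.2) identifies $u_2$, and (2.2) identifies $\theta$. Enlarge $m$ to $(m_0,\dots,m_3)$; the bounds in Section D.1 still hold because $EU^6<\infty$. All three functions in (D.2) have the form $\int_0^y\Psi(m)m'$. By (D.1), their plug-in estimators have $L^2$ error $O_p(h^\beta)$. Least squares in $L^2[0,1]$ then estimates $u_2$ at that rate.

Suppose instead that they are linearly dependent. Since $c_1$ is not constant, $c_2$ is an affine function of $c_1$. The function $\Lambda(t)=\log\int e^{tx}\nu(dx)$ then satisfies $\Lambda''=b\Lambda'+b_0$ on an open interval. So $\Lambda$ is either quadratic, or $\lambda e^{bt}$ plus an affine function, with $\lambda>0$ and $b\ne0$. By uniqueness of Laplace transforms, $\nu$ is proportional to a normal law or to an affine image of a Poisson law. This is the classical description of exponential families with an affine variance function (Morris, 1982).

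In both exceptional cases $\theta$ is not identified.

- If $[X|Y=y]\sim N\{c_1(y),v\}$, replace $v$ by $v/2$ and add an independent $N(0,v/2)$ variable to $U$. The law of $(W,Y)$ is unchanged, and $\theta_1$ doubles.
- If $[X|Y=y]\sim a+b\,\mathrm{Poisson}\{\lambda(y)\}$, take $0<\lambda_0<\min_y\lambda(y)$. Replace this law by $a+b\lambda_0+b\,\mathrm{Poisson}\{\lambda(y)-\lambda_0\}$, and add an independent $b\{\mathrm{Poisson}(\lambda_0)-\lambda_0\}$ variable to $U$. The law of $(W,Y)$ is unchanged, while $e^{b\theta_1(y)}$ changes from $\lambda(y)/\lambda(0)$ to $\{\lambda(y)-\lambda_0\}/\{\lambda(0)-\lambda_0\}$.

Both new models satisfy the assumptions of the theorem. ∎

## Appendix E: Proof of Theorem 4.1

Let $m^*$ be the largest index with $\alpha_{m^*}\le\alpha(\beta,\rho)$. Then $\alpha_{m^*}>\alpha(\beta,\rho)-\epsilon$. For $m\le m^*$ we have $\beta\ge\beta_m$ and $\rho\le\rho_m$. Hence $\mathcal P(\beta,\rho,q,L)\subset\mathcal P(\beta_m,\rho_m,q,L')$ for some $L'\ge L$.

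By Theorem 3.1, with probability $1-O(1/n)$,
$$\|\hat\eta_m-\eta\|_\omega\le n^{-\alpha_m+\epsilon}\qquad\text{for all }m\le m^*.$$
On this event the triangle inequality gives $\hat m\ge m^*$. The definition of $\hat m$ then gives $\|\hat\eta_{\hat m}-\eta\|_\omega\le3n^{-\alpha_{m^*}+\epsilon}$. The result follows from (3.2) and $\mathcal L\le2$. ∎
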